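# A short proof of the sequential characterizations of robust optimal solutions in uncertain convex programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sisarat, Wangkeeree and Lee characterized the robust optimal solutions of an uncertain convex program by sequences of ε-subgradients and by sequences of exact subgradients. They assume a reflexive decision space, a Banach space of perturbations, and proper lower semicontinuous convex perturbation functions that are concave in the uncertain parameter. We prove both characterizations under the same hypotheses, without conjugate functions, marginal functions or closure formulas. The first follows from one separation argument applied to affine minorants, and the second by adding Ekeland's argument. We also recover their multiplier rule for cone constraints under an additional concavity hypothesis, and show that the rule can fail without one.

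*2010 Mathematics Subject Classification.* 90C25, 90C46.

*Key words and phrases.* Robust convex optimization, affine minorant, ε-subdifferential, sequential optimality conditions.

## 1. Introduction

Robust optimization judges a decision by its worst outcome over a prescribed set of scenarios. Consider the uncertain convex program

$$(UP_\phi)\qquad \inf_{x\in X}\phi_u(x,0),$$

where $X$ is a reflexive Banach space, $Y$ is a Banach space, $u$ ranges over a nonempty set $\mathcal U$, and each $\phi_u:X\times Y\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and convex. A *robust optimal solution* of $(UP_\phi)$ is a solution of

$$(RP_\phi)\qquad \inf_{x\in X}F(x),\qquad F(x):=\sup_{u\in\mathcal U}\phi_u(x,0).$$

When constraint qualifications fail, a minimizer may have no Lagrange multiplier, but a sequence of approximate multipliers can still certify it. For programs without uncertainty, such conditions were developed by Thibault [13], by Jeyakumar, Lee and Dinh [8] and, for general perturbation functions, by Boţ, Csetnek and Wanka [2]. Sisarat, Wangkeeree and Lee [12, Theorems 3.2 and 3.3] extended the results of [2] to $(UP_\phi)$ when $\mathcal U$ is convex and $\phi_u$ is concave in $u$. They need neither compactness of $\mathcal U$ nor semicontinuity in $u$.

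The proof in [12], the only published one we know, forms the marginal function of $(\sup_u\phi_u)^*$ and computes its first and second conjugates. It then combines five facts:

- a projection theorem for epigraphs;
- the formula for the conjugate of a supremum;
- the convexity of a union of conjugate epigraphs;
- the equality of weak\* and norm closures of convex sets in $X^*\times\mathbb R$;
- a description of conjugate epigraphs by ε-subdifferentials.

A refined Brøndsted–Rockafellar theorem then supplies exact subgradients. One could instead try to combine [2] with the formulas for the ε-subdifferential of a supremum in [7, Theorem 2] or [11, Proposition 3.1], but those formulas also rest on conjugate calculus.

Our aim is to prove both theorems without this calculus. The affine functions lying below some $\phi_u$ form a convex set. At a robust optimal solution $a$, this set must contain functions that are almost constant in $x$ and almost equal to $F(a)$ at $(a,0)$. Otherwise a separating functional exhibits a point better than $a$. These affine functions are already the required ε-subgradient inequalities. The separation takes place in the norm topology of $X^*\times\mathbb R$, so it gives sequences directly.

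The ingredients have precedents. The separation step is a variant of the Farkas lemma for infinite linear systems (see Fan [6]). In conjugate notation, the convexity of the set of minorants is [10, Proposition A.1], and identity (3.1) below corresponds to [3, (3.4)]. Producing exact subgradients from Ekeland's principle [4] follows Borwein [1]. The easy sufficiency arguments are those of [2, 12]. Our contribution is the direct route to necessity.

Section 2 lists the tools. Section 3 proves the two theorems. Section 4, which is not needed for those proofs, treats cone constraints.

## 2. Preliminaries

All spaces are real. Let $W$ be a Banach space and let $\psi:W\to\mathbb R\cup\{+\infty\}$. We write $\operatorname{dom}\psi$ for the set where $\psi$ is finite, and call $\psi$ proper if this set is nonempty. For $w\in\operatorname{dom}\psi$ and $\varepsilon\ge0$, put

$$\partial_\varepsilon\psi(w):=\{w^*\in W^*:\ \psi(z)\ge\psi(w)-\varepsilon+\langle w^*,z-w\rangle\ \text{ for all }z\in W\}.$$

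Outside $\operatorname{dom}\psi$ this set is empty, and $\partial\psi:=\partial_0\psi$. The indicator function of a set $C$ is $\delta_C$, and $N_C:=\partial\delta_C$.

We use the boundedness of weak\* convergent sequences in $W^*$ and three textbook consequences of the Hahn–Banach theorem (see [5, Chapter I] or [14]).

- **(P1)** If $D$ is a nonempty convex subset of $W$ whose closure does not contain $0$, then some continuous linear functional is at most $-1$ on $D$.
- **(P2)** A proper lower semicontinuous convex function is the pointwise supremum of its continuous affine minorants.
- **(P3)** If $\psi_1$ is proper and convex, and $\psi_2$ is real-valued, continuous and convex, then $\partial(\psi_1+\psi_2)=\partial\psi_1+\partial\psi_2$.

The following convex form of Ekeland's principle [4] is needed only for exact subgradients. We include its standard proof.

**Lemma 2.1.** *Let $\psi:W\to[0,+\infty]$ be lower semicontinuous and convex, let $w_0\in\operatorname{dom}\psi$, and let $\rho>0$. Then there are $w\in W$ and $w^*\in\partial\psi(w)$ such that*

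$$\|w^*\|\le\rho\qquad\text{and}\qquad\psi(w)+\rho\|w-w_0\|\le\psi(w_0).$$

*Proof.* For $z\in\operatorname{dom}\psi$, the set $S(z):=\{z':\psi(z')+\rho\|z'-z\|\le\psi(z)\}$ is closed and contains $z$. Also, $z'\in S(z)$ implies $S(z')\subseteq S(z)$. Choose successively $w_{k+1}\in S(w_k)$ with $\psi(w_{k+1})\le\inf_{S(w_k)}\psi+2^{-k}$. Every $z\in S(w_{k+1})$ then satisfies $\rho\|z-w_{k+1}\|\le2^{-k}$.

By completeness, the nested sets $S(w_k)$ have exactly one common point $w$. Hence $w\in S(w_0)$ and $S(w)=\{w\}$. So $w$ minimizes $\psi+\rho\|\cdot-w\|$, and (P3) gives $w^*$. □

## 3. Sequential optimality conditions for robust optimal solutions

Let $X$, $Y$, $\phi_u$ and $F$ be as in Section 1. Fix $a\in\operatorname{dom}F$ and put $m:=F(a)$. Let $\mathcal A$ be the set of continuous affine functions $\ell$ on $X\times Y$ such that $\ell\le\phi_u$ for at least one $u\in\mathcal U$. By (P2), this set is nonempty and

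$$F(x)=\sup_{\ell\in\mathcal A}\ell(x,0)\qquad(x\in X).\tag{3.1}$$

Each $\ell\in\mathcal A$ has unique *coefficients* $(x^*,y^*,\varepsilon)$ such that

$$\ell(x,y)=m-\varepsilon+\langle x^*,x-a\rangle+\langle y^*,y\rangle.\tag{3.2}$$

Here $\varepsilon\ge0$, because $\ell(a,0)\le m$. The next lemma is the main step.

**Lemma 3.1.** *If $\mathcal A$ is convex and $a$ minimizes $F$, then there are $\ell_n\in\mathcal A$ whose coefficients satisfy $\|x_n^*\|\to0$ and $\varepsilon_n\to0$.*

*Proof.* The pairs $(x^*,\varepsilon)$ coming from members of $\mathcal A$ form a nonempty convex set $D\subseteq X^*\times\mathbb R$. Suppose that $(0,0)$ is not in its norm closure. By (P1) and reflexivity, there are $h\in X$ and $t\in\mathbb R$ with

$$\langle x^*,h\rangle-t\varepsilon\le-1\qquad\text{for all }(x^*,\varepsilon)\in D.$$

Since $\varepsilon\ge0$ on $D$, increasing $t$ preserves this inequality, so we may take $t>0$. Dividing by $t$ and using (3.2), we get $\ell(a+h/t,0)\le m-1/t$ for every $\ell\in\mathcal A$. Then $F(a+h/t)<F(a)$ by (3.1), a contradiction. □

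We can now read off [12, Theorem 3.2].

**Theorem 3.2.** *Let $X$ be a reflexive Banach space, $Y$ a Banach space, and $\mathcal U$ a nonempty convex subset of a Banach space. Suppose that each $\phi_u:X\times Y\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and convex, and that $u\mapsto\phi_u(x,y)$ is concave for every $(x,y)$. For $a\in\operatorname{dom}F$, the following are equivalent:*

(i) *$a$ is a robust optimal solution of $(UP_\phi)$;*

(ii) *there are $u_n\in\mathcal U$, $\varepsilon_n\ge0$ and $(x_n^*,y_n^*)\in\partial_{\varepsilon_n}\phi_{u_n}(a,0)$ such that*

$$\|x_n^*\|\to0,\qquad\varepsilon_n\to0,\qquad\phi_{u_n}(a,0)\to F(a);$$

(iii) *the same as* (ii)*, with $x_n^*\xrightarrow{w^*}0$ in place of $\|x_n^*\|\to0$.*

*Proof.* [(i)⇒(ii)]. If $\ell\le\phi_u$, $\ell'\le\phi_{u'}$ and $0<s<1$, then concavity gives

$$s\ell+(1-s)\ell'\le\phi_{su+(1-s)u'}.$$

So $\mathcal A$ is convex. Take $\ell_n$ from Lemma 3.1, with coefficients $(x_n^*,y_n^*,\varepsilon_n)$, and choose $u_n$ with $\ell_n\le\phi_{u_n}$. Evaluating at $(a,0)$ gives

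$$m-\varepsilon_n\le\phi_{u_n}(a,0)\le m,$$

so $\phi_{u_n}(a,0)\to m$. Replacing $m$ by $\phi_{u_n}(a,0)$ in (3.2) can only lower $\ell_n$, so the resulting function still lies below $\phi_{u_n}$. This says that $(x_n^*,y_n^*)\in\partial_{\varepsilon_n}\phi_{u_n}(a,0)$.

[(ii)⇒(iii)] is immediate.

[(iii)⇒(i)]. For every $x\in X$,

$$F(x)\ge\phi_{u_n}(x,0)\ge\phi_{u_n}(a,0)-\varepsilon_n+\langle x_n^*,x-a\rangle\longrightarrow m.\qquad\square$$

Applying Lemma 2.1 to the gap between $\phi_{u_n}$ and $\ell_n$ gives [12, Theorem 3.3].

**Theorem 3.3.** *Under the hypotheses of Theorem 3.2, the following are equivalent for $a\in\operatorname{dom}F$:*

(i) *$a$ is a robust optimal solution of $(UP_\phi)$;*

(ii) *there are $u_n\in\mathcal U$, $(x_n,y_n)\in\operatorname{dom}\phi_{u_n}$ and $(x_n^*,y_n^*)\in\partial\phi_{u_n}(x_n,y_n)$ such that*

$$\|x_n^*\|\to0,\qquad x_n\to a,\qquad y_n\to0,\qquad\phi_{u_n}(x_n,y_n)-\langle y_n^*,y_n\rangle\to F(a);$$

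(iii) *the same as* (ii)*, with $x_n^*\xrightarrow{w^*}0$ in place of $\|x_n^*\|\to0$.*

*Proof.* [(i)⇒(ii)]. Take $\ell_n\le\phi_{u_n}$ and $(x_n^*,y_n^*,\varepsilon_n)$ as in the previous proof. The function $\psi_n:=\phi_{u_n}-\ell_n$ is nonnegative, and $\psi_n(a,0)\le\varepsilon_n$. Apply Lemma 2.1 at $(a,0)$ with $\rho=\sqrt{\varepsilon_n}+1/n$. This gives $(p_n^*,q_n^*)\in\partial\psi_n(x_n,y_n)$ with

$$\|(p_n^*,q_n^*)\|\to0,\qquad\|(x_n-a,y_n)\|\le\sqrt{\varepsilon_n},\qquad0\le\psi_n(x_n,y_n)\le\varepsilon_n.$$

The pair $(x_n^*+p_n^*,\,y_n^*+q_n^*)$ belongs to $\partial\phi_{u_n}(x_n,y_n)$. Its first component tends to $0$ in norm, and by (3.2),

$$\phi_{u_n}(x_n,y_n)-\langle y_n^*+q_n^*,y_n\rangle=m-\varepsilon_n+\psi_n(x_n,y_n)+\langle x_n^*,x_n-a\rangle-\langle q_n^*,y_n\rangle\longrightarrow m.$$

These pairs are the subgradients required in (ii).

[(ii)⇒(iii)] is immediate.

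[(iii)⇒(i)]. The sequence $(x_n^*)$ is bounded, so for every $x\in X$,

$$F(x)\ge\phi_{u_n}(x,0)\ge\phi_{u_n}(x_n,y_n)-\langle y_n^*,y_n\rangle+\langle x_n^*,x-x_n\rangle\longrightarrow m.\qquad\square$$

**Remark 3.1.** The convexity of $\mathcal U$ and the concavity in $u$ were used only to show that $\mathcal A$ is convex. Both theorems therefore hold for any nonempty index set $\mathcal U$, provided that $\mathcal A$ is convex.

**Remark 3.2.** In both theorems, (i)⇒(ii) fails in every nonreflexive Banach space $X$. Take $\xi\in X^{**}\setminus X$, $\mathcal U=\{u\in X^*:\langle\xi,u\rangle=1\}$ and $\phi_u(x,y)=\langle u,x\rangle$. A nonzero $x\in X$ is not a multiple of $\xi$, so it does not vanish on $\ker\xi$. Hence $F=\delta_{\{0\}}$, and $a=0$ is optimal. But the only ε-subgradient of $\phi_u$ at any point is $(u,0)$, and $\|u\|\ge1/\|\xi\|$.

## 4. Uncertain programs with geometric and cone constraints

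Keep $X$ and $Y$ as above. Let $C\subseteq X$ be closed and convex, let $K\subseteq Y$ be a nonempty closed convex cone, and put $K^*:=\{\lambda\in Y^*:\lambda\ge0\text{ on }K\}$. Let $\mathcal U$ and $\mathcal V$ be nonempty convex sets. Suppose that $f(\cdot,u):X\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and convex for $u\in\mathcal U$. Suppose that $g(\cdot,v):X\to Y$ is continuous and convex with respect to the order given by $K$ for $v\in\mathcal V$. Consider

$$(RP)\qquad\inf_{x\in A}\ \sup_{u\in\mathcal U}f(x,u),\qquad A:=\{x\in C:\ g(x,v)\in-K\text{ for all }v\in\mathcal V\}.$$

As in [12], this is $(RP_\phi)$ for the proper lower semicontinuous convex functions

$$\phi_{(u,v)}(x,p,q):=f(x,u)+\delta_C(x+p)+\delta_{-K}(g(x,v)-q),\qquad(p,q)\in X\times Y.$$

The derivation of [12, Theorem 4.4] treats the following property as automatic.

**(H1)** The map $(u,v)\mapsto\phi_{(u,v)}(x,p,q)$ is concave for every $(x,p,q)$.

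Example 4.1 shows that both (H1) and the conclusion of that theorem can fail. The multiplier rule is valid if one assumes (H1), or alternatively the following condition.

**(H2)** Each $f(x,\cdot)$ is concave, and for all $\lambda,\lambda'\in K^*$ and $v,v'\in\mathcal V$ there is $v''\in\mathcal V$ such that

$$\langle\lambda,g(\cdot,v)\rangle+\langle\lambda',g(\cdot,v')\rangle\le\langle\lambda+\lambda',g(\cdot,v'')\rangle.$$

The requirement on $g$ holds if $K=\mathbb R^k_+$, $\mathcal V=\prod_i\mathcal V_i$, and each component has the form $g_i(x,v_i)$ and is concave in $v_i$. In that case, average $v_i$ and $v_i'$ with weights proportional to $\lambda_i$ and $\lambda_i'$, as in Jeyakumar and Li [9]. Any choice works when both weights vanish.

**Theorem 4.1.** *In the setting above, assume* (H1) *or* (H2)*. Let $a\in A$ and $m:=\sup_uf(a,u)<+\infty$. Then $a$ solves $(RP)$ if and only if there are $u_n\in\mathcal U$, $v_n\in\mathcal V$, $x_n\in\operatorname{dom}f(\cdot,u_n)$, $\omega_n\in C$, $t_n\in-K$, $\lambda_n\in K^*$ and $u_n^*,v_n^*,\omega_n^*\in X^*$ such that*

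$$\begin{cases}
u_n^*\in\partial f(\cdot,u_n)(x_n),\quad v_n^*\in\partial\langle\lambda_n,g(\cdot,v_n)\rangle(x_n),\quad\omega_n^*\in N_C(\omega_n),\quad\langle\lambda_n,t_n\rangle=0,\\
u_n^*+v_n^*+\omega_n^*\to0,\quad x_n\to a,\quad\omega_n\to a,\quad t_n-g(x_n,v_n)\to0,\\
f(x_n,u_n)+\langle\lambda_n,g(x_n,v_n)\rangle-\langle\omega_n^*,\omega_n-x_n\rangle\to m.
\end{cases}\tag{4.1}$$

*The limit in $X^*$ may be taken in norm or in the $w^*$ topology.*

*Proof.* Write a continuous affine function as $\ell(x,p,q)=c+\langle x^*,x\rangle+\langle\omega^*,p\rangle-\langle\lambda,q\rangle$. In the independent variables $x$, $\omega:=x+p$ and $t:=g(x,v)-q$,

$$\begin{aligned}\phi_{(u,v)}-\ell={}&\big[f(x,u)+\langle\lambda,g(x,v)\rangle-\langle x^*-\omega^*,x\rangle\big]\\&+\big[\delta_C(\omega)-\langle\omega^*,\omega\rangle\big]+\big[\delta_{-K}(t)-\langle\lambda,t\rangle\big]-c.\end{aligned}$$

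The last bracket has infimum $0$ if $\lambda\in K^*$, and $-\infty$ otherwise. Thus $\ell\le\phi_{(u,v)}$ exactly when $\lambda\in K^*$ and

$$c+\langle x^*-\omega^*,x\rangle+\langle\omega^*,\omega\rangle\le f(x,u)+\langle\lambda,g(x,v)\rangle\qquad(x\in X,\ \omega\in C).$$

Under (H2), a convex combination of two such inequalities implies another one, so $\mathcal A$ is convex. Under (H1), it is convex as in the proof of Theorem 3.2. In either case Theorem 3.3 applies, by Remark 3.1.

Now $(x^*,\omega^*,-\lambda)\in\partial\phi_{(u,v)}(x,p,q)$ exactly when $x$, $\omega$ and $t$ minimize their respective brackets. By (P3), this means

$$x^*-\omega^*\in\partial f(\cdot,u)(x)+\partial\langle\lambda,g(\cdot,v)\rangle(x),\quad\omega^*\in N_C(\omega),\quad\lambda\in K^*,\quad t\in-K,\quad\langle\lambda,t\rangle=0.$$

At such a point,

$$\phi_{(u,v)}(x,p,q)-\langle\omega^*,p\rangle+\langle\lambda,q\rangle=f(x,u)+\langle\lambda,g(x,v)\rangle-\langle\omega^*,\omega-x\rangle.$$

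With these substitutions, conditions (ii) and (iii) of Theorem 3.3 become the two versions of (4.1). □

Finally, some hypothesis such as (H1) or (H2) is needed, even for affine data.

**Example 4.1.** Let $X=Y=C=\mathbb R^2$, $K=\mathbb R^2_+$ and $\mathcal V=[0,1]$, and let $\mathcal U$ be a singleton. For $x=(\alpha,\beta)$, put

$$f(x,u)=\alpha+\beta,\qquad g(x,v)=(v-\alpha,\ 1-v-\beta).$$

Then $A=[1,\infty)^2$, and $a=(1,1)$ solves $(RP)$. Suppose that (4.1) holds. We have $u_n^*=(1,1)$, $v_n^*=-\lambda_n$ and $\omega_n^*=0$, so $\lambda_n\to(1,1)$. Since $t_n\in-K$ and $\langle\lambda_n,t_n\rangle=0$, it follows that $t_n=0$ for large $n$. Hence $g(x_n,v_n)\to0$. However, $x_n\to a$ forces the sum of the two coordinates of $g(x_n,v_n)$ to tend to $-1$. So no sequences satisfy (4.1).
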